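# Sharp and Uniform Trapping Bounds for Partially Absorbing Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Li, So, Wright and Chang bounded the probability that a partially absorbing random walk escapes from a set $\mathcal S$ of conductance $\Phi$, for a random start and fixed absorption rates. We prove that one subset of $\mathcal S$, carrying all but a $\delta$ fraction of its volume, traps the walk from each of its vertices under all absorption rates and all stopping rules at once. From this subset the escape probability is at most $\Phi/(\Phi+\delta\gamma)$, where $\gamma$ is the smallest odds of absorption in $\mathcal S$. For $\delta\ge\Phi$, the ordinary walk stays in $\mathcal S$ for $t$ steps with probability at least $(1-\Phi/\delta)^t$, for every $t$. Both bounds are optimal, and the second strengthens the pointwise escape bound of Oveis Gharan and Trevisan. We also determine the largest escape probabilities compatible with a given cut. This gives the optimal form of the original bound, which turns out to be false in part of its stated range. Finally, we show that absorption probabilities vary slowly inside a well-connected cluster and drop outside it.

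## 1 Introduction

Many methods in graph-based learning run a random walk and record where it stops. The partially absorbing random walks (PARWs) of Wu et al. [17] allow each vertex its own stopping probability. They include personalized PageRank and the harmonic function method [18]. Such methods rely on a trapping property: a walk started in a cluster should usually stop in that cluster.

Conductance bounds for trapping are normally proved for a random starting vertex [13, 14, 15, 17]. Good individual starts are then extracted for one fixed walk length or teleportation probability [2, 4, 14, 19]. The good set changes with that parameter. These results therefore do not cover absorption rates that are tuned after the start is known, or that adapt to the walk. Is there one large set of starts that is good for every way of absorbing the walk, and how good can it be?

In this paper we construct such a set, which we call the *core*, and obtain optimal constants. Our results are as follows.

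- **Uniform trapping.** The core traps the walk for all absorption rates, stopping rules and times (Theorem 3.1). Its bounds cannot be improved even if the good set may depend on the rates or the time (Proposition 3.2). The absorption bounds extend to non-reversible chains (Proposition 3.3).
- **An exact inequality for fixed rates.** The rate-weighted odds of escape sum to at most an explicit function of the cut, and every extremal profile can be approached (Theorem 3.4). This corrects the main theorem of [17] and makes it sharp (Corollary 3.5).
- **The cluster assumption.** We bound the variation of every absorption vector inside a cluster, and we prove an entrywise trapping bound on the core (Theorems 3.6 and 3.7).

Section 2 recalls the model and earlier bounds. Section 3 states the results, Section 4 gives extremal examples, and Section 5 concludes. The remaining proofs are in the appendix.

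## 2 Partially Absorbing Random Walks

### 2.1 PARWs on Graphs

Let $\mathcal G=(\mathcal V,W)$ be a finite connected undirected graph with weights $w_{ij}\ge0$ and no loops. Write $d_i=\sum_jw_{ij}$, $D=\operatorname{diag}(d_i)$, $L=D-W$ and $P=D^{-1}W$. For a vector $x$ and sets $\mathcal U,\mathcal U'$, put $x(\mathcal U)=\sum_{i\in\mathcal U}x_i$ and $w(\mathcal U,\mathcal U')=\sum_{i\in\mathcal U,j\in\mathcal U'}w_{ij}$. The indicator of $\mathcal U$ is $\chi_{\mathcal U}$, and $e_i=\chi_{\{i\}}$. Inequalities between vectors or matrices are entrywise.

Let $(X_t)_{t\ge0}$ be the walk with transition matrix $P$. A *stopping rule* is a possibly randomized stopping time $\sigma$ for this walk. Given $\Lambda=\operatorname{diag}(\lambda_j)\ne0$ with $\lambda_j\in[0,\infty]$, the PARW is the rule that stops at each visit to $j$ with probability $\lambda_j/(\lambda_j+d_j)$, read as $1$ if $\lambda_j=\infty$. Its absorption probabilities are $a_{ij}=\mathbb P_i(X_\sigma=j)$. For finite $\Lambda$, [17, Theorem 2.1] gives

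$$A=[a_{ij}]=G\Lambda,\qquad G:=(\Lambda+L)^{-1}.$$

**Escape Probabilities.** Throughout, $\mathcal S$ is a nonempty proper subset of $\mathcal V$, and

$$b=w(\mathcal S,\bar{\mathcal S}),\qquad \Phi=\frac b{d(\mathcal S)},\qquad \tau=\min\{t:X_t\notin\mathcal S\},\qquad u_i=\sum_{j\notin\mathcal S}a_{ij}.$$

Thus $\Phi$ is the conductance of $\mathcal S$ when $d(\mathcal S)\le d(\bar{\mathcal S})$. We call $u_i$ the escape probability. Clearly $u_i\le\mathbb P_i(\tau\le\sigma)$. Let $\pi_{\mathcal S}$ be the distribution on $\mathcal S$ proportional to the degrees.

### 2.2 Relations with Earlier Bounds

**Relations with the Bound for PARWs.** Put $\gamma_1=\min_{i\in\mathcal S}\lambda_i/d_i$ and $\gamma_2=\max_{i\notin\mathcal S}\lambda_i/d_i$. For $d(\mathcal S)\le d(\bar{\mathcal S})$, Theorem 3.1 of [17] asserts that

$$\pi_{\mathcal S}^\top A\chi_{\bar{\mathcal S}}\le\frac{\gamma_2}{1+\gamma_2}\,\frac{1+\gamma_1}{\gamma_1^2}\,\Phi.\tag{1}$$

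Our results imply (1) when $\gamma_2\ge\gamma_1$. Section 4 shows that it can fail otherwise. The later paper [16] studies how absorption probabilities change across cuts.

**Relations with Escape Bounds for Random Walks.** For the lazy walk, with matrix $(I+P)/2$, started from $\pi_{\mathcal S}$, Spielman and Teng [15] showed that the probability of staying in $\mathcal S$ for $t$ steps is at least $1-t\Phi/2$. This estimate is still in use, for example in [8]. Oveis Gharan and Trevisan [14] improved it to $(1-\Phi/2)^t$, and O'Donnell and Witmer [13] proved the continuous-time analogue $e^{-t\Phi}$.

The strongest earlier conductance bound we know for individual starts is [14, Proposition 3.1]. For each $t$, it gives a set $\mathcal S^t$ of half the volume of $\mathcal S$ from which the lazy walk stays in $\mathcal S$ with probability at least

$$\tfrac1{200}(1-3\Phi/2)^t.\tag{2}$$

**Relations with PageRank.** PageRank is the case $\Lambda=\alpha D$. For each fixed $\alpha$, half of $\mathcal S$ by volume has $u_i=O(\Phi/\alpha)$ [2], and this approach extends to directed graphs [3]. Zhu, Lattanzi and Mirrokni [19] add lower bounds inside a rapidly mixing cluster, with an additive error of total size $O(\Phi/\alpha)$. Moumeni [12, Corollary 3.5] proves $u_i\le p/(p+\alpha)$, where $p$ is the largest one-step exit probability in $\mathcal S$. This $p$ can be close to $1$ however small $\Phi$ is.

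**Relations with Classical Tools.** Our core is in the spirit of Hopf's maximal ergodic theorem [7], which gives the linear bound $\mathbb P_i(\tau\le t)\le t\Phi/\delta$ for all $t$ outside a $\delta$ fraction of $\mathcal S$. The proof of Proposition 3.3 is a form of the filling scheme of Chacon and Ornstein [5]. We also use Picone's identity, known as the ground state transform [9], Moser's logarithmic estimate [11] (see [6] for graphs), and the local stopping rules of Lovász and Winkler [10].

## 3 PARWs and the Core of a Cluster

Fix positive vertex weights $m_i$, and put $M=\operatorname{diag}(m_i)$ and $\Phi_m=b/m(\mathcal S)$. The main cases are $m_i=d_i$ and $m_i=1$. Given $\theta>0$, fix any minimizer $h$ of

$$J(h)=h^\top Lh-\theta\,h^\top Mh\qquad\text{subject to}\qquad 0\le h\le\chi_{\mathcal S}.\tag{3}$$

One exists by compactness. The *core* is $\mathcal C=\{i\in\mathcal S:h_i=1\}$. It does not depend on any absorption rates, and it is used only in the analysis.

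**Theorem 3.1.** *The core satisfies*

$$\theta\,m(\mathcal S\setminus\mathcal C)\le w(\mathcal S\setminus\mathcal C,\bar{\mathcal S})\le b.\tag{4}$$

*In particular, $m(\mathcal C)\ge(1-\delta)m(\mathcal S)$ when $\theta=\Phi_m/\delta$. Every $i\in\mathcal C$ has the following properties.*

*(a) For every stopping rule $\sigma$,*

$$\mathbb P_i(\tau\le\sigma)\le\theta\;\mathbb E_i\sum_{0\le t<\sigma\wedge\tau}\frac{m_{X_t}}{d_{X_t}}.$$

*(b) For every $\Lambda$, with $\gamma=\min_{j\in\mathcal S}\lambda_j/m_j$,*

$$u_i\le\frac{\theta}{\theta+\gamma}.$$

*(c) If $m=d$ and $\theta\le1$, then for every integer $t\ge0$,*

$$\mathbb P_i(\tau>t)\ge(1-\theta)^t.$$

*The corresponding bounds for the lazy walk and the rate-one continuous-time walk are $(1-\theta/2)^t$ and $e^{-\theta t}$.*

Take $m=d$ and $\theta=\Phi/\delta$. Part (b) gives $u_i\le\Phi/(\Phi+\delta\gamma_1)$ at every core vertex, for all $\Lambda$ at once. This is nontrivial for every $\gamma_1>0$, including the range $\gamma_1\ll\Phi$ where a bound of order $\Phi/\gamma_1$ says nothing. Also, (4) forces $\mathcal C=\mathcal S$ whenever $\theta$ exceeds the largest one-step exit probability, so the bound quoted from [12] is a special case.

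For $\delta=1/2$ and $\Phi\le1/2$, part (c) replaces (2) by $(1-\Phi)^t$. It improves the exponential rate, removes the prefactor, and uses one set for all $t$. It also allows any fraction $1-\delta$ in place of one half, and it does not need laziness.

Part (a) gives $u_i\le\theta\,\mathbb E_i\sigma$, which is useful even when $\gamma_1=0$. For example, in the harmonic function method $\sigma$ is the hitting time of the labeled set. Suppose $\mathcal S$ is a class and the labels are correct. Then, for every placement of the labels, each core vertex whose expected hitting time is below $\delta/(2\Phi)$ is classified correctly.

The next result shows that this uniformity costs nothing in the worst case.

**Proposition 3.2.** *Let $0<\phi<\delta<1$ and $\theta=\phi/\delta$. There is a sequence of connected graphs, each with a set $\mathcal S$ of conductance $\phi$ and a subset $\mathcal U\subset\mathcal S$ of volume $\delta\,d(\mathcal S)$, such that for all $i\in\mathcal U$, $t\ge0$ and $\gamma>0$,*

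$$\mathbb P_i(\tau>t)\to(1-\theta)^t,\qquad\text{and}\qquad u_i\to\frac\theta{\theta+\gamma}\ \text{ for }\Lambda=\gamma D.$$

Apply this with a fraction slightly larger than $\delta$. Then every subset of $\mathcal S$ of relative volume at least $1-\delta$ meets $\mathcal U$. Hence $\Phi/\delta$ cannot be replaced by a smaller number in (b) or (c), even for a single $\gamma>0$ or a single $t\ge1$. The same holds for (a), by taking $\sigma=1$.

**Proposition 3.3.** *Let $P=[p_{ij}]$ be any finite irreducible Markov chain with stationary distribution $d$, and put $w_{ij}=d_ip_{ij}$. For all $\mathcal S$, $m$ and $\theta>0$, there is a set $\mathcal C\subseteq\mathcal S$ satisfying (4) and parts (a) and (b) of Theorem 3.1.*

Part (c) does not extend in this way: the walk on a directed cycle leaves an arc $\mathcal S$ within $|\mathcal S|$ steps.

### 3.1 PARWs with Fixed Absorption Rates

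We return to undirected graphs. When $\Lambda$ is fixed, we can use all of its entries on $\mathcal S$, together with the total rate outside. Put

$$\kappa=\frac{b\,\lambda(\bar{\mathcal S})}{b+\lambda(\bar{\mathcal S})}.$$

**Theorem 3.4.** *If $\Lambda$ is finite and $\lambda(\mathcal S)>0$, then*

$$\sum_{i\in\mathcal S}\lambda_i\,\frac{u_i}{1-u_i}\le\kappa.\tag{5}$$

*Conversely, prescribe positive values of $b$, $\lambda(\bar{\mathcal S})$ and $(\lambda_i)_{i\in\mathcal S}$. Let $x\in(0,1)^{\mathcal S}$ satisfy $\sum_i\lambda_ix_i/(1-x_i)=\kappa$. Then there are PARWs on connected graphs with these data for which $(u_i)_{i\in\mathcal S}$ is arbitrarily close to $x$.*

Thus (5) determines the largest escape probabilities that these data allow. It yields a bound for every starting distribution, as well as the optimal replacement for (1).

**Corollary 3.5.** *Under the hypotheses of (5), every probability vector $s$ supported on $\mathcal S$ satisfies*

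$$s^\top A\chi_{\bar{\mathcal S}}\le\inf_{\eta>0}\Big\{\eta\kappa+\sum_{i\in\mathcal S}\big(\sqrt{s_i}-\sqrt{\eta\lambda_i}\big)_+^2\Big\}.\tag{6}$$

*If $\gamma_1,\gamma_2>0$ and $r=d(\mathcal S)/d(\bar{\mathcal S})$, then*

$$\pi_{\mathcal S}^\top A\chi_{\bar{\mathcal S}}\le\Big(1+\frac{\gamma_1}{\Phi}+\frac{\gamma_1r}{\gamma_2}\Big)^{-1}.\tag{7}$$

*Equality in (7) is attained for every choice of $\Phi\in(0,1)$, $r\in(0,1]$ and $\gamma_1,\gamma_2>0$.*

When $\gamma_2\ge\gamma_1$, the right side of (1) is at least $\Phi/\gamma_1$, so (7) is strictly stronger. Letting $r\to0$ shows that the best bound in terms of $\Phi,\gamma_1,\gamma_2$ alone is $\Phi/(\Phi+\gamma_1)$, which does not involve $\gamma_2$. For PageRank, this last bound also follows by integrating the estimate of [13].

### 3.2 PARWs with $\Lambda=\alpha M$

We now study individual absorption probabilities for $\Lambda=\alpha M$ with $\alpha>0$. This covers both PageRank and the choice $\Lambda=\alpha I$ recommended in [17].

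Assume that $|\mathcal S|\ge2$ and that the subgraph induced on $\mathcal S$ is connected, with Laplacian $L_{\mathcal S}$. Put $\rho_j=m_j/m(\mathcal S)$ for $j\in\mathcal S$, and define

$$\nu=\min_{x\text{ nonconstant}}\frac{x^\top L_{\mathcal S}x}{m(\mathcal S)\operatorname{Var}_\rho(x)},\qquad H=\max_{i\in\mathcal S}\,\min\Big\{\sum_{j\in\mathcal S}m_jx_j:\ x\ge0,\ L_{\mathcal S}x=e_i-\rho\Big\}.$$

These are the spectral gap and the stopping-rule mixing time [10] of the continuous-time walk on $\mathcal S$ with rates $w_{jk}/m_j$. The latter is within absolute constant factors of the total variation mixing time [1]. Our proofs use only the displayed definitions.

The following theorem gives slow variation from every start, using only the spectral gap.

**Theorem 3.6.** *For every $i\in\mathcal V$ and every $\alpha>0$,*

$$\operatorname{Var}_{j\sim\rho}\Big(\log\frac{a_{ij}}{m_j}\Big)\le\frac{\alpha+\Phi_m}{\nu}.$$

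The next theorem shows that the trapped mass $\alpha/(\alpha+\theta)$ guaranteed by Theorem 3.1(b) reaches every core vertex in nearly the right proportion.

**Theorem 3.7.** *For all $i,j\in\mathcal C$ and every $\alpha>0$,*

$$a_{ij}\ge\frac{\alpha}{\alpha+\theta}\,\big(1-2(\alpha+\theta)H\big)\,\frac{m_j}{m(\mathcal S)}.\tag{8}$$

To see the drop, take $\Lambda=\alpha I$ and a start $i\in\mathcal C$, and suppose $\theta/\varepsilon\le\alpha\le\varepsilon/H$ with $\varepsilon<1/5$. Every core vertex then receives at least $(1-5\varepsilon)/|\mathcal S|$. All vertices outside $\mathcal S$ together receive at most $\varepsilon$.

Unlike the additive estimate of [19], (8) remains informative when $\alpha\ll\Phi_m$. Since each row of $A$ sums to one, it shows that whenever $2(\alpha+\theta)H<1$, ranking by $a_{ij}$ places the entire core among the first

$$\frac{1+\theta/\alpha}{1-2(\alpha+\theta)H}\,|\mathcal S|$$

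vertices.

## 4 Examples

The examples in this section are computed exactly. We use one elementary formula. For a single edge $\{a,z\}$ with $\mathcal S=\{a\}$ and positive rates, the absorption equations read $\lambda_au_a=w_{az}(u_z-u_a)=\lambda_z(1-u_z)$. Hence

$$u_a=\Big(1+\frac{\lambda_a}{w_{az}}+\frac{\lambda_a}{\lambda_z}\Big)^{-1}.\tag{9}$$

The first example attains (7) and refutes (1). Take a four-cycle with $\mathcal S=\{a,a'\}$, $\bar{\mathcal S}=\{z,z'\}$ and

$$w_{aa'}=1-\Phi,\qquad w_{az}=w_{a'z'}=\Phi,\qquad w_{zz'}=1/r-\Phi.$$

Let $\lambda_i=\gamma_1d_i$ on $\mathcal S$ and $\lambda_i=\gamma_2d_i$ outside. By symmetry, the edges $aa'$ and $zz'$ drop out of the absorption equations, and (9) gives equality in (7). For $r=\gamma_1=1$ and $\Phi=\gamma_2=1/10$, the escape probability is $1/21$, whereas (1) claims at most $1/55$. The error is in inequality (21) of the supplement to [17], which applies the survival factor of $\mathcal S$ to steps taken outside $\mathcal S$.

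The second example proves Proposition 3.2. Let $\mathcal S=\{a,a',c,c'\}$, $\mathcal U=\{a,a'\}$ and $\bar{\mathcal S}=\{z,z'\}$. For small $\varepsilon>0$, set

$$w_{az}=w_{a'z'}=\phi,\quad w_{ac}=w_{a'c'}=\varepsilon,\quad w_{aa'}=\delta-\phi-\varepsilon,\quad w_{cc'}=1-\delta-\varepsilon,\quad w_{zz'}=1/\varepsilon.$$

Then $d(\mathcal S)=2$, $d(\mathcal U)=2\delta$ and $\Phi=\phi$. In the limit $\varepsilon\to0$, each step from $\mathcal U$ stays in $\mathcal U$ with probability $1-\theta$. Otherwise it enters $\bar{\mathcal S}$, which the limiting walk never leaves. So both $\mathbb P_i(\tau>t)$ and $\mathbb P_i(X_t\in\mathcal S)$ tend to $(1-\theta)^t$ for $i\in\mathcal U$. For $\Lambda=\gamma D$, the time $\sigma$ is geometric and independent of the walk. Dominated convergence gives

$$1-u_i\to\sum_{t\ge0}\frac{\gamma(1-\theta)^t}{(1+\gamma)^{t+1}}=\frac\gamma{\gamma+\theta}.$$

The last example shows that Theorem 3.1(a) has no counterpart for the mean. Let $\theta^*(i)=\sup_\Lambda u_i/\mathbb E_i\sigma$, over rates with $\mathbb E_i\sigma>0$. The theorem gives $\pi_{\mathcal S}\{\theta^*>\theta\}\le\Phi/\theta$. Let $\mathcal S$ be a complete binary tree of depth $N$ with unit weights, whose root is joined by one edge to a copy of the tree. For $i$ at depth $k<N$, absorb fully at depth $k+1$ and outside $\mathcal S$, and nowhere else.

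Assign depth $-1$ to the outside. Until absorption, the depth has drift $1/3$ and $2^{-\text{depth}}$ is a martingale. Optional stopping gives $\mathbb E_i\sigma\le3$ and $u_i\ge2^{-k-2}$. Level $k$ has volume $3\cdot2^k$ and $b=1$, so the $\pi_{\mathcal S}$-mean of $\theta^*$ is at least $N\Phi/4$. Markov's inequality applied to $\theta^*$ would therefore lose an unbounded factor.

## 5 Conclusions

We have shown that a set of low conductance has one large core that traps PARWs under every choice of absorption rates, with optimal constants. The same core gives optimal survival bounds at all times and entrywise bounds inside well-connected clusters. For fixed rates, an inequality on the odds of escape gives the sharp and corrected form of the bound of [17]. These results concern the walks themselves, and we make no new claim about the running time of clustering algorithms.

## Appendix

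We use a standard fact about symmetric positive definite matrices with nonpositive off-diagonal entries. The inverse of such a matrix is entrywise nonnegative, and it is positive if the matrix is irreducible. The entries of the inverse do not increase when a nonnegative diagonal matrix is added, or when the matrix is replaced by a principal submatrix. In particular, $G>0$.

**Lemma 5.1.** *The minimizer $h$ of (3) satisfies $(Lh)_i\le\theta m_ih_i$ for all $i\in\mathcal S$, with equality on $\mathcal S\setminus\mathcal C$. Moreover, (4) holds.*

*Proof.* For $i\in\mathcal S$ we have $\partial J/\partial h_i=2((Lh)_i-\theta m_ih_i)$. By minimality, this is at most $0$ if $h_i>0$, and at least $0$ if $h_i<1$. If $h_i=0$, it equals $-2(Wh)_i\le0$. This proves the first claim.

For $i\in\mathcal C$ we have $(Lh)_i=\sum_jw_{ij}(1-h_j)\ge w(\{i\},\bar{\mathcal S})$. Using the equality on $\mathcal S\setminus\mathcal C$,

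$$J(h)=\sum_{i\in\mathcal S}h_i\big((Lh)_i-\theta m_ih_i\big)=\sum_{i\in\mathcal C}\big((Lh)_i-\theta m_i\big)\ge w(\mathcal C,\bar{\mathcal S})-\theta m(\mathcal C).$$

On the other hand, $J(h)\le J(\chi_{\mathcal S})=w(\mathcal S,\bar{\mathcal S})-\theta m(\mathcal S)$. Comparing the two bounds gives (4). $\square$

**Proof of Theorem 3.1.** Inequality (4) is part of Lemma 5.1. Fix $i\in\mathcal C$.

(a) Since $h\le1$, Lemma 5.1 gives

$$(Ph)_j\ge h_j-\theta m_j/d_j\qquad(j\in\mathcal S).\tag{10}$$

Hence

$$Z_t=h_{X_{t\wedge\tau}}+\theta\sum_{s<t\wedge\tau}m_{X_s}/d_{X_s}$$

is a submartingale with bounded increments, and $Z_0=1$. The chain is finite and irreducible, so $\mathbb E_i\tau<\infty$. Optional stopping gives $\mathbb E_iZ_{\sigma\wedge\tau}\ge1$. Since $h\le\chi_{\mathcal S}$, we have $\mathbb E_ih_{X_{\sigma\wedge\tau}}\le\mathbb P_i(\sigma<\tau)$, and (a) follows.

(b) The cases $\gamma=0$ and $\gamma=\infty$ are trivial. Otherwise let $\sigma$ be the absorption time and put $p=\mathbb P_i(\tau\le\sigma)$. Let $N_j$ be the expected number of times $t$ with $X_t=j$, $t\le\sigma$ and $t<\tau$. Each such visit ends in absorption with probability $\lambda_j/(\lambda_j+d_j)$, and in a move otherwise. By (a),

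$$p\le\theta\sum_{j\in\mathcal S}N_j\frac{m_j}{\lambda_j+d_j}\le\frac\theta\gamma\sum_{j\in\mathcal S}N_j\frac{\lambda_j}{\lambda_j+d_j}=\frac\theta\gamma(1-p).$$

Thus $u_i\le p\le\theta/(\theta+\gamma)$.

(c) Let $P_{\mathcal S}$ be the principal submatrix of $P$ on $\mathcal S$. Since $h$ vanishes outside $\mathcal S$, Lemma 5.1 gives $P_{\mathcal S}h\ge(1-\theta)h$ on $\mathcal S$. Therefore

$$\mathbb P_i(\tau>t)=(P_{\mathcal S}^t\mathbf 1)_i\ge(P_{\mathcal S}^th)_i\ge(1-\theta)^t.$$

Averaging over a binomial or Poisson number of moves gives the other two bounds. $\square$

**Proof of Proposition 3.3.** Keep all vectors zero outside $\mathcal S$. Starting from $\chi_{\mathcal S}$, iterate the monotone map

$$h_j\mapsto\min\{1,(Ph)_j+\theta m_j/d_j\}\qquad(j\in\mathcal S).$$

The iterates decrease to a fixed point $h$ with $0\le h\le\chi_{\mathcal S}$. It satisfies (10), with equality on $\mathcal B=\{j\in\mathcal S:h_j<1\}$. The proofs of (a) and (b) therefore apply unchanged to $\mathcal C=\mathcal S\setminus\mathcal B$.

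The vector $k=\chi_{\mathcal S}-h$ is nonnegative and supported on $\mathcal B$. By stationarity, the $j$th column of $W$ sums to $d_j$. Hence

$$\theta m(\mathcal B)=\sum_{i\in\mathcal B}(L\chi_{\mathcal S}-Lk)_i=w(\mathcal B,\bar{\mathcal S})-\sum_{j\in\mathcal B}k_j\Big(d_j-\sum_{i\in\mathcal B}w_{ij}\Big)\le w(\mathcal B,\bar{\mathcal S}).\qquad\square$$

**Lemma 5.2** (Picone's identity). *On an undirected graph, for any vectors $f$ and $g>0$,*

$$\sum_jf_j^2\frac{(Lg)_j}{g_j}=f^\top Lf-\sum_{\{j,k\}}w_{jk}\,g_jg_k\Big(\frac{f_j}{g_j}-\frac{f_k}{g_k}\Big)^2.$$

*Proof.* The edge $\{j,k\}$ contributes $w_{jk}(f_j^2+f_k^2-f_j^2g_k/g_j-f_k^2g_j/g_k)$ to each side. $\square$

**Proof of Theorem 3.4.** Let $g=\mathbf 1-u=G\Lambda\chi_{\mathcal S}$. Then $g>0$ and $Lg=\Lambda(\chi_{\mathcal S}-g)$. Thus $(Lg)_j/g_j$ equals $\lambda_ju_j/(1-u_j)$ on $\mathcal S$, and equals $-\lambda_j$ outside. Lemma 5.2 with $f=\chi_{\mathcal S}+y\chi_{\bar{\mathcal S}}$ gives

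$$\sum_{j\in\mathcal S}\lambda_j\frac{u_j}{1-u_j}\le(1-y)^2b+y^2\lambda(\bar{\mathcal S}).$$

Taking $y=b/(b+\lambda(\bar{\mathcal S}))$ proves (5).

For the converse, let $\ell$ be the prescribed value of $\lambda(\bar{\mathcal S})$, and put $c_i=\lambda_ix_i/(1-x_i)$. Join each $i\in\mathcal S$ to its own outside vertex $i'$, with $w_{ii'}=bc_i/\kappa$ and $\lambda_{i'}=\ell c_i/\kappa$. Connect the outside vertices by a path with weights $\varepsilon$. Since $\sum_ic_i=\kappa$, this graph has the prescribed data. The matrix $\Lambda+L$ remains invertible at $\varepsilon=0$. By continuity and (9),

$$u_i\to(1+\lambda_i/c_i)^{-1}=x_i\qquad(\varepsilon\to0).\qquad\square$$

**Proof of Corollary 3.5.** For $\eta>0$, one-variable maximization gives

$$\sup_{0\le x<1}\Big(s_ix-\eta\lambda_i\frac x{1-x}\Big)=\big(\sqrt{s_i}-\sqrt{\eta\lambda_i}\big)_+^2.$$

Put $x=u_i$, sum over $\mathcal S$, and apply (5). This proves (6).

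Let $\bar u=\pi_{\mathcal S}^\top u$. By convexity of $x/(1-x)$ and (5), $\gamma_1d(\mathcal S)\,\bar u/(1-\bar u)\le\kappa$. Also $1/\kappa\ge1/b+1/(\gamma_2d(\bar{\mathcal S}))$. Together these give (7). The first example of Section 4 attains equality. $\square$

**Proof of Theorem 3.6.** Let $g=Ge_i>0$, so that $a_{ij}/m_j=\alpha g_j$. Since $Lg=e_i-\alpha Mg$, we have $(Lg)_j/g_j\ge-\alpha m_j$. Apply Lemma 5.2 with $f=\chi_{\mathcal S}$, and keep only the edges inside $\mathcal S$ in its last sum. This gives

$$\sum_{\{j,k\}\subseteq\mathcal S}w_{jk}\frac{(g_j-g_k)^2}{g_jg_k}\le b+\alpha m(\mathcal S).$$

With $z=\log(g_j/g_k)$, the fraction equals $4\sinh^2(z/2)\ge z^2$. So the left side is at least $\nu\,m(\mathcal S)\operatorname{Var}_\rho(\log g)$. $\square$

**Proof of Theorem 3.7.** All vectors in this proof are indexed by $\mathcal S$, and we may assume $\mathcal C\ne\emptyset$. If $h_k=0$ for some $k\in\mathcal S$, the equality in Lemma 5.1 forces $h$ to vanish at all neighbors of $k$. Since $\mathcal S$ induces a connected subgraph, it follows that $h>0$ on $\mathcal S$.

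We first make $h$ an eigenvector. Let $K$ be the principal submatrix of $L$ on $\mathcal S$, put $\beta=\alpha+\theta$, and define

$$Q=K+\alpha M+\operatorname{diag}\Big(\theta m_k-\frac{(Kh)_k}{h_k}\Big),\qquad R=Q^{-1}.$$

The last term of $Q$ is nonnegative by Lemma 5.1. Hence $R$ is symmetric and $0\le R_{ij}\le G_{ij}$. Also $Q-L_{\mathcal S}$ is a nonnegative diagonal matrix, and $Qh=\beta Mh$.

Next we spread each core vertex over $\mathcal S$. Fix $H'>H$ and $i\in\mathcal C$. By adding a small constant to a minimizer in the definition of $H$, choose $x>0$ with $L_{\mathcal S}x=e_i-\rho$ and $m^\top x\le H'$. Put

$$\Gamma=\operatorname{diag}(\rho_k/x_k),\qquad y=(Q+\Gamma)^{-1}e_i,\qquad q^i=\Gamma y.$$

Since $(Q+\Gamma)x\ge(L_{\mathcal S}+\Gamma)x=e_i$, we have $0\le y\le x$, and so $0\le q^i\le\rho$. From $Qy=e_i-q^i$ and $h_i=1$ we obtain

$$Re_i\ge Rq^i,\qquad h^\top q^i=1-\beta h^\top My\ge1-\beta H'.\tag{11}$$

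Finally we combine two such vectors. Define $v^i_k=h_kq^i_k$ and $p_k=h_k\rho_k$. Then $0\le v^i\le q^i$, $v^i\le p$ and $Rp=h/(\beta m(\mathcal S))$. For $i,j\in\mathcal C$, using (11) twice,

$$R_{ij}\ge e_j^\top Rv^i\ge(v^j)^\top Rv^i\ge(v^i+v^j-p)^\top Rp=\frac{h^\top(v^i+v^j-p)}{\beta\,m(\mathcal S)}.$$

The third inequality is $(p-v^j)^\top R(p-v^i)\ge0$, which holds because all three factors are nonnegative. By (11) and $q^i\le\rho$,

$$h^\top v^i=h^\top q^i-\sum_kh_k(1-h_k)q^i_k\ge1-\beta H'-\sum_kh_k(1-h_k)\rho_k,$$

and the same holds for $j$. Therefore

$$h^\top(v^i+v^j-p)\ge2-2\beta H'-\sum_k\rho_kh_k(2-h_k)\ge1-2\beta H'.$$

Since $a_{ij}=\alpha m_jG_{ij}\ge\alpha m_jR_{ij}$, letting $H'\downarrow H$ proves (8). $\square$
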